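# On optimal matching on the Brownian sphere and in Liouville quantum gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\mathbb S,D,\mu)$ be the unit area $\gamma$-Liouville quantum gravity sphere, $0<\gamma<2$, with Hausdorff dimension $d=d_\gamma$, and let $\mu_n$ be the empirical measure of $n$ independent points with law $\mu$. We show that the expectation of $\mathrm W_p^p(\mu_n,\mu)$ given the surface is of order $n^{-p/d}$ for $1\leqslant p<d$, of order $\frac{\log n}{n}$ for $p=d$, and larger than $n^{-p/d}$ by a power of $n$ for $p>d$. The estimates hold in probability with respect to the surface. For $\gamma=\sqrt{8/3}$ they give an Ajtai–Komlós–Tusnády theorem on the Brownian sphere, with the fourth power of the distance as the cost. For $p>d$ the exponent is determined to first order in $p-d$ only.

*Key words and phrases:* optimal matching, Ajtai–Komlós–Tusnády theorem, optimal transport, Brownian sphere, Liouville quantum gravity.

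## §1. Introduction

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent points with law $\mu$ in a compact metric space with distance $D$, and let $p\geqslant1$. The random matching problem asks for the size of

$$\mathbb E\Big(\min_\sigma\frac1n\sum_{i=1}^nD(X_i,Y_{\sigma(i)})^p\Big),\tag{1}$$

the minimum being over permutations. Put $\mu_n=\frac1n\sum_i\delta_{X_i}$, and let $\mathrm W_p^p(\nu,\mu)$ be the least value of $\int D^p\,d\pi$ over couplings $\pi$ of $\nu$ and $\mu$. By convexity and the triangle inequality, (1) lies between $\mathbb E(\mathrm W_p^p(\mu_n,\mu))$ and $2^p$ times this quantity.

For the uniform measure on $[0,1]^d$, the order of $\mathbb E(\mathrm W_p^p(\mu_n,\mu))$ is

$$\Big(\frac{\log n}{n}\Big)^{p/2}\quad\text{if } d=2,\qquad\qquad n^{-p/d}\quad\text{if } d\geqslant3.\tag{2}$$

The first case is the theorem of Ajtai, Komlós and Tusnády [1]. Following the prediction of [10], Ambrosio, Stra and Trevisan [2] found the exact constant for $p=2$ on smooth closed surfaces, and all finite $p$ are now settled on the flat torus [4].

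Ledoux [19] isolated the geometric input of the method of [2]. He bounded $\mathrm W_p$ by a dual Sobolev norm and derived the rates (2) from the small time behaviour of the heat kernel. For Gaussian samples in the plane he obtained the upper bound $(\log n)^2/n$ at $p=2$. Talagrand [24] proved it sharp, and [9] treats all $p$ and $d$.

In (2), a single number $d$ governs both the spacing of the sample and the heat kernel. This work is concerned with the canonical random surfaces, on which these two roles are played by different numbers.

The Brownian sphere is the scaling limit of uniform random quadrangulations [20, 21]. It is homeomorphic to the two-dimensional sphere and has Hausdorff dimension $4$. Up to a constant factor in the distance, it is the case $\gamma=\sqrt{8/3}$ [22, 16] of the unit area Liouville quantum gravity (LQG) sphere [14, 11]. For each $\gamma\in(0,2)$, the latter carries a probability measure $\mu$ [15] and a metric $D$ [12, 16] of Hausdorff dimension $d=d_\gamma>2$ [18]. Its spectral dimension is $2$ for every $\gamma$ [23, 7].

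We know of no earlier study of matching on these surfaces. The general covering bounds of [8, 26], with the volume estimates of [3], give the exponent $p/d$ for $p\leqslant d/2$, and nothing better than $n^{-1/2}$ beyond that range.

Given the surface, sample $X_1,\dots,X_n$ independently from $\mu$ and set
$$\mathsf C_p(n)=\mathbb E\big(\mathrm W_p^p(\mu_n,\mu)\,\big|\,D,\mu\big).$$
This is a random variable. We write $\mathsf C_p(n)\approx c_n$ if for every $\delta>0$ there is $C<\infty$ such that $\mathbb P(C^{-1}c_n\leqslant \mathsf C_p(n)\leqslant Cc_n)\geqslant1-\delta$ for each $n\geqslant2$.

**Theorem 1.** *On the unit area $\gamma$-LQG sphere, $0<\gamma<2$, with $d=d_\gamma$,*

$$\mathsf C_p(n)\approx\begin{cases}n^{-p/d}&\text{if } 1\leqslant p<d,\\[2pt] \dfrac{\log n}{n}&\text{if } p=d.\end{cases}\tag{3}$$

*In particular, on the Brownian sphere $\mathsf C_p(n)\approx n^{-p/4}$ for $1\leqslant p<4$, and $\mathsf C_4(n)\approx\frac{\log n}{n}$.*

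Above $d$, even the exponent $p/d$ is wrong. Put

$$Q=\frac2\gamma+\frac\gamma2,\qquad \zeta(s)=\gamma Qs-\frac{\gamma^2s^2}{2}.\tag{4}$$

Then $\zeta(1)=2$, $\zeta(s)>2s$ for $0<s<1$, and $\zeta(s)>2$ for $1<s<4/\gamma^2$.

**Theorem 2.** *In the same setting let $p>d$. Let $t_p$ be the unique solution in $(0,d/p)$ of*

$$t+\zeta(1-tp/d)=1,\tag{5}$$

*and put $\beta_p=\frac12(1+1/t_p)$. Then $\beta_p<p/d$, and $n^\beta\mathsf C_p(n)\to\infty$ in probability for every $\beta>\beta_p$. As $p\downarrow d$,*

$$\beta_p=1+\frac{4+\gamma^2}{4+2\gamma^2}\Big(\frac pd-1\Big)+O\big((p-d)^2\big).\tag{6}$$

*This is sharp to first order: there is $C=C(\gamma)$ such that, for $p-d$ small enough, $n^{\beta_p-C(p-d)^2}\mathsf C_p(n)$ is bounded in probability.*

On the Brownian sphere, the slope of the exponent thus drops from $\frac14$ to $\frac5{28}$ at $p=4$. Both theorems apply to the two-sample cost (1). We do not prove that $\frac n{\log n}\mathsf C_d(n)$ converges, and we do not claim that $\beta_p$ is the exact exponent.

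The role of $p=d$ has a simple explanation. Parametrize the surface conformally by the round sphere. The $d$-th power of the distance across a small round disc is typically comparable to its mass. A flux $\Phi$ is best carried by discs of mass about $\Phi$, at a cost of about $\Phi^2$ for each disc. The cost $D^d$ therefore linearizes to the *Euclidean* Dirichlet energy, and $\mathrm W_d^d$ takes the place that $\mathrm W_2^2$ has in [2, 19]. Each scale then contributes $1/n$.

There are three obstacles to a proof. The measure is not doubling. Masses of discs have moments only up to the order $4/\gamma^2$, which may be close to $1$. Finally, the relevant discs are selected by the optimal coupling, and could be the atypical ones.

Section 2 gives a deterministic substitute for the dual Sobolev bound of [19], based on a Whitney decomposition adapted to the optimal coupling. Section 3 contains the estimates on the surface. In Section 4, each Whitney cell is charged to nearby mass, which reduces the problem to a random walk indexed by scales. Section 5 proves the critical upper bound, Section 6 the lower bounds, and Section 7 the upper bounds for $p\neq d$.

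## §2. Transportation bounds

In this section $D$ is any metric on the unit sphere $\mathbb S\subset\mathbb R^3$ inducing the usual topology. Diameters, written $\operatorname{diam}$, refer to $D$. In contrast, $|x-y|$, $dz$ and the closed balls $B(z,r)$ refer to the round metric. Put $r_k=10^{-3}2^{-k}$, $B_k(z)=B(z,r_k)$ and $tB_k(z)=B(z,tr_k)$.

Let $p>1$, let $\mu\ne\nu$ be probability measures, and write $W=\mathrm W_p(\nu,\mu)$ and $\xi=\nu-\mu$. The first lemma provides a potential $g$ and a local displacement length $\ell$.

**Lemma 3.** *There are continuous functions $g$ and $\ell$, with $\ell$ $1$-Lipschitz for $D$ and $W\leqslant\ell\leqslant3\operatorname{diam}\mathbb S$, such that*

$$W^p\leqslant\int g\,d\xi,\qquad\int\ell^p\,d(\mu+\nu)\leqslant C_pW^p,\tag{7}$$

*and, for $0<\varepsilon\leqslant1$ and $A\subset\mathbb S$,*

$$\operatorname{diam}A\leqslant\varepsilon\inf_A\ell\quad\Longrightarrow\quad\operatorname{osc}_Ag\leqslant C_p\,\varepsilon\inf_A\ell^p.\tag{8}$$

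*Proof.* Let $\Gamma$ be the support of an optimal coupling of $\nu$ and $\mu$. By Kantorovich duality [25], there is a continuous $f$ such that $f^*(x)=\min_y[f(y)+D(x,y)^p]$ satisfies $W^p=\int f^*d\nu-\int f\,d\mu$, the minimum being attained at $y$ whenever $(x,y)\in\Gamma$. Set
$$g(z)=\min_y\big[f(y)+2^pD(z,y)^p\big],\qquad \ell(z)=W+\min_{(x,y)\in\Gamma}\big[D(z,x)+D(x,y)\big].$$
We have $f^*\leqslant g\leqslant f$, and $\ell(x),\ell(y)\leqslant W+2D(x,y)$ on $\Gamma$. This gives (7).

Let $y'$ realize $g(z)$ and let $(x,y)$ realize $\ell(z)$. Then
$$f(y')+2^pD(z,y')^p\leqslant f(y)+2^p\ell(z)^p,$$
$$f(y)\leqslant f^*(x)\leqslant f(y')+2^{p-1}\big(\ell(z)^p+D(z,y')^p\big).$$
Hence $D(z,y')\leqslant3\ell(z)$. Using $y'$ as a competitor for $g(z')$ gives
$$g(z')-g(z)\leqslant C_p\big(\ell(z)+D(z,z')\big)^{p-1}D(z,z'),$$
and (8) follows. □

Fix $\varepsilon\in(0,1]$ with

$$3\varepsilon\operatorname{diam}\mathbb S<\min_z\operatorname{diam}B_1(z).\tag{9}$$

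Call a ball $B$ *small* if $\operatorname{diam}B\leqslant\varepsilon\min_B\ell$. On a small ball, $\ell$ varies by a factor of at most $1+\varepsilon$. Let $\rho(z)$ be the largest radius of a small ball centred at $z$. Then $0<\rho<r_1$. Since sub-balls of small balls are small, $\rho$ is $1$-Lipschitz for the round metric.

We use nested partitions of $\mathbb S$ into cells. Generation $0$ is $\{\mathbb S\}$. Generation $k\geqslant1$ is the radial projection of the subdivision of each face of $[-1,1]^3$ into $4^{k+12}$ equal squares, with boundaries assigned consistently. These cells have round diameter at most $r_k$ and area comparable to $4^{-k}$.

Consider the cells on which $\rho\geqslant10r_k$, where $k$ is the generation of the cell. The maximal ones form a finite partition, and we call them *Whitney cells*. Let $k(z)$ be the generation of the Whitney cell containing $z$. By continuity and maximality,

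$$\operatorname{diam}B(z,\rho(z))=\varepsilon\min_{B(z,\rho(z))}\ell,\qquad10\,r_{k(z)}\leqslant\rho(z)\leqslant22\,r_{k(z)}.\tag{10}$$

Let $R_j(z)$ be the cell of generation $j$ containing $z$, and define

$$a_j(z)=\sum_{R'\text{ child of }R_j(z)}|\xi(R')|,\qquad\Phi_k(z)=\sum_{j<k}2^{j-k}a_j(z).\tag{11}$$

One may think of $\Phi_k(z)$ as the flux through $R_k(z)$.

**Proposition 4.** *If (9) holds and $\varepsilon$ is smaller than a constant depending only on $p$, then*

$$W^p\leqslant C_p\int_{\mathbb S}\ell(z)^p\,\Phi_{k(z)}(z)\,4^{k(z)}\,dz.\tag{12}$$

*Proof.* On each Whitney cell replace $g$ by one of its values there, and call the result $\bar g$. By (8), $|g-\bar g|\leqslant C_p\varepsilon\ell^p$. For $\varepsilon$ small, (7) then gives $W^p\leqslant2\int\bar g\,d\xi$.

Let $\bar g_R$ be the average of $\bar g$ over $R$ with respect to $dz$. Since $\xi(\mathbb S)=0$, telescoping gives
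$$\int\bar g\,d\xi=\sum_R\ \sum_{R'\text{ child of }R}\xi(R')\,(\bar g_{R'}-\bar g_R),$$
where $R$ runs over the cells that strictly contain a Whitney cell.

Two Whitney cells touching at $x$ both lie in the small ball $B(x,\rho(x))$. So the jumps of $\bar g$ along the boundary of a Whitney cell $S$ are at most $C_p\inf_S\ell^p$. For $R$ of generation $j$, the $L^1$ Poincaré inequality for functions of bounded variation on $R$ yields
$$|\bar g_{R'}-\bar g_R|\leqslant C_p\,2^j\sum_{S\subset R}2^{-k(S)}\inf_S\ell^p,$$
where $k(S)$ is the generation of $S$. Exchanging the sums over $R$ and $S$ proves (12). □

## §3. The random surface

### The model

For a whole-plane Gaussian free field $h$, possibly plus a continuous function, let $\mu_h$ and $D_h$ be the $\gamma$-LQG measure and length metric. Let $\mathbb D$ be the unit disc. We use the following known facts, with $h$ normalized to have average zero on $\partial\mathbb D$.

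**(P1)** The measure and the lengths of paths are determined locally by the field. Adding a continuous function $\varphi$ weights them by $e^{\gamma\varphi}$ and $e^{\gamma\varphi/d}$ respectively. Both are invariant under conformal changes of coordinate $h\mapsto h\circ\psi+Q\log|\psi'|$ [15, 16, 17].

**(P2)** The mass of a fixed disc or square has finite moments of every order in $(-\infty,4/\gamma^2)$. For $0<s<4/\gamma^2$ and squares $U\subset\frac12\mathbb D$ of side $r$, $\mathbb E(\mu_h(U)^s)\leqslant C_sr^{\zeta(s)}$ [6].

**(P3)** Fix two disjoint compact connected sets, neither a point, in a connected open set $V$. The infimum of the $D_h$-lengths of paths joining them in $V$ has finite moments of all positive and negative orders [13, Proposition 3.1].

**(P4)** The identity between the Euclidean metric and $D_h$ is almost surely locally Hölder continuous in both directions, with a deterministic exponent $\chi\in(0,1)$ [13, Theorem 1.7].

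Now let $h$ be the free field on the round sphere. In a stereographic coordinate $w$ it is a whole-plane field modulo constants. Let $\mu$ and $D$ be the measure and metric of
$$h-Q\log(1+|w|^2)+c,$$
where $c$ is chosen so that $\mu(\mathbb S)=1$. By (P1), they do not depend on the coordinate.

It suffices to prove Theorems 1 and 2 for this model, because the law of the unit area LQG sphere, as a metric measure space, is absolutely continuous with respect to its law. To see this, normalize $h$ to have mean zero and let $G$ be its covariance. By [5, 11], for any three distinct points $z_i$, the law of the LQG sphere is absolutely continuous with respect to that of the surface built as above from $h+\gamma\sum_iG(z_i,\cdot)$. If $A$ is a null event for $h$, then $\mathbb E(\mathbb 1_A\,\mu_h(\mathbb S)^3)=0$. By the Cameron–Martin formula, $A$ is then null for the shifted field for almost every triple, which proves the claim.

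### Diameter and mass of a square

For a whole-plane field and a closed square $U$, let $\Delta(U)$ be the $d$-th power of the diameter of $U$ for $D_h$-lengths of paths inside $U$. Both $\Delta(U)$ and $\mu_h(U)$ have heavy tails, but their ratio does not. The chaining below is the one used for [13, Proposition 3.9], and the conclusion is close in spirit to the volume estimates of [3].

Fix once and for all
$$1<\theta<4/\gamma^2,\qquad q=\frac{\theta}{\theta-1},\qquad\eta=\frac1{6q}.$$
Let $U_*=[-\frac14,\frac14]^2$, let $\mathcal U_i$ be its subdivision into $4^i$ equal closed squares, and put $v_i=\max_{U\in\mathcal U_i}\mu_h(U)$. By (P2), $\mathbb E(v_i^\theta)\leqslant C2^{-i(\zeta(\theta)-2)}$, which decays exponentially.

**Lemma 5.** *The law of $\Delta(U)/\mu_h(U)$ does not depend on $U$, and all its positive moments are finite.*

*Proof.* The ratio is unchanged when a constant is added to the field, so the first claim follows from (P1).

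A square has four halves: left, right, top and bottom. Let $\operatorname{cr}(U)$ be the sum over these rectangles of the infimal length of a crossing in the long direction. Apply (P3) in slightly longer and narrower rectangles. With (P2), this shows that $\operatorname{cr}(U)^d/\mu_h(U)$ has all positive moments. Its law also does not depend on $U$.

In each square choose four crossings of total length at most $2\operatorname{cr}(U)$. Their union is connected and meets the corresponding union in each child square. Following the squares down to any given point gives
$$\Big(\frac{\Delta(U_*)}{\mu_h(U_*)}\Big)^{1/d}\leqslant4\sum_{i\geqslant0}\Big(Y_i\,\frac{v_i}{\mu_h(U_*)}\Big)^{1/d},\qquad Y_i=\max_{U\in\mathcal U_i}\frac{\operatorname{cr}(U)^d}{\mu_h(U)}.$$
As a maximum of $4^i$ identically distributed variables with all moments, $Y_i$ grows subexponentially in every $L^s$. The ratio $v_i/\mu_h(U_*)$ is at most $1$, and its mean decays exponentially by Hölder's inequality. It therefore decays exponentially in every $L^s$, and the series converges in every $L^s$. □

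We define three functionals of $h|_{\mathbb D}$. The first is
$$M=1+\mu_h(U_*)+\Delta(U_*).$$
By (P2) and Lemma 5, it has moments of all orders below $4/\gamma^2$. The second is
$$H=1+\mu_h\big(\tfrac{r_0}2\mathbb D\big)^{-1}+D_h\big(\tfrac{3r_0}5\partial\mathbb D,\ r_0\partial\mathbb D\big)^{-d}+\exp\Big(\gamma\sup_{V,w}|h(V,w)|\Big).$$
Here $V$ runs over discs with $\frac14\mathbb D\subset V\subset\frac34\mathbb D$, $|w|\leqslant\frac18$, and $h(V,w)$ is the average of $h$ on $\partial V$ for the harmonic measure from $w$. This is a continuous Gaussian process on a compact set, so its supremum has Gaussian tails. Thus $H$ has all moments.

For the third, put $\Lambda_i=1+\max_{U\in\mathcal U_i}\Delta(U)/\mu_h(U)$ and

$$K=H\Big(1+\sum_{i\geqslant0}2^{\kappa i}\Lambda_i^2\min(1,v_i)\Big).\tag{13}$$

In every $L^s$, $\Lambda_i$ grows subexponentially by Lemma 5, while $\min(1,v_i)$ decays exponentially. We fix $\kappa>0$ so small that $\mathbb E(K^{18q})<\infty$.

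### The surface seen from a point

For $z\in\mathbb S$, use a stereographic coordinate sending $z$ to $0$ and the hemisphere around $z$ to $\mathbb D$. Let $h^z$ be the field in this coordinate minus its average on $\partial\mathbb D$, and let $h^z_r$ be its average on $r\partial\mathbb D$. Set
$$m_k=m_k(z)=2^{-\gamma Qk}\exp\big(\gamma h^z_{2^{-k}}\big).$$
The rescaled field $h^z(2^{-k}\cdot)-h^z_{2^{-k}}$ is again a normalized whole-plane field. Let $M_k,H_k,K_k$ be the values of $M,H,K$ for it. By (P1), the rescaling divides masses and $d$-th powers of lengths by $m_k$.

The process $t\mapsto h^z_{e^{-t}}$ is a standard Brownian motion, independent of the non-radial part of the field [6]. Hence $\log m_k$ is a Gaussian random walk, with $\mathbb E(m_k^s)=2^{-k\zeta(s)}$ for all real $s$. Moreover,
$$(M_i,H_i,K_i,m_i/m_k)_{i\geqslant k}\quad\text{is independent of}\quad\mathcal G_k=\sigma(m_0,\dots,m_k).$$
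We use this independence repeatedly. None of the laws depends on $z$.

In this coordinate, $d\mu=c_z(1+|w|^2)^{-\gamma Q}d\mu_{h^z}$ with $c_z>0$ continuous in $z$, and lengths carry the $d$-th root of the same weight. Let $\Omega_L$ be the event that, for all $x,y,z$,
$$L^{-1}\leqslant c_z\leqslant L,\qquad\mu(B_0(z))\geqslant L^{-1},\qquad L^{-1}|x-y|^{1/\chi}\leqslant D(x,y)\leqslant L|x-y|^\chi.$$
Then $\mathbb P(\Omega_L)\to1$ as $L\to\infty$.

From now on we work on $\Omega_L$ and write $\mathbb E_L(\cdot)=\mathbb E(\,\cdot\,\mathbb 1_{\Omega_L})$. The sign $\lesssim$ hides constants that may depend on $\gamma$, $p$, $L$ and auxiliary exponents, but not on $n$, $z$ or the generations. With $B_k=B_k(z)$, the definitions give

$$\mu(30B_k)+\operatorname{diam}(30B_k)^d\lesssim M_km_k,\tag{14}$$

$$\min\Big\{\mu(B_k),\ D(B_k,\mathbb S\setminus2B_k)^d,\ \inf_{z'\in10B_k}m_{k+1}(z')\Big\}\gtrsim\frac{m_k}{H_k}.\tag{15}$$

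Write $\langle t\rangle=\max(t,1/t)$, so that $\langle st\rangle\leqslant\langle s\rangle\langle t\rangle$.

**Lemma 6.** *For every $s>0$ and every positive $\mathcal G_j$-measurable $b$,*

$$\sum_{k\geqslant j}\mathbb E\big(\langle2^km_k/b\rangle^{-s}\,\big|\,\mathcal G_j\big)\leqslant C_s,\tag{16}$$

$$\sum_{k\geqslant0}\mathbb E\big(4^km_k\langle nm_k\rangle^{-s}\big)\leqslant C_s.\tag{17}$$

*Moreover, for some $c>0$,*

$$2^{i+j}\,\mathbb E\big((M_im_iM_jm_j)^{1/2}\big)\leqslant C\,2^{-c|i-j|}.\tag{18}$$

*Proof.* For a Gaussian walk with nonzero drift, the mean number of visits to an interval of length one is bounded uniformly in the interval. The walk $\log(2^km_k)$ has drift $(1-\gamma Q)\log2<0$, which gives (16). Under the change of measure by the mean one martingale $4^km_k$, the walk $\log m_k$ has drift $(\frac{\gamma^2}2-2)\log2<0$, which gives (17).

For $i\geqslant j$, the left side of (18) equals $\mathbb E\big(M_j^{1/2}(4^{i-j}M_im_i/m_j)^{1/2}\big)$. Let $\theta'=\theta/(2\theta-1)\in(\frac12,1)$. Hölder's inequality with exponents $2\theta$ and $2\theta'$ bounds this by
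$$C\,2^{(i-j)(2\theta'-\zeta(\theta'))/(2\theta')},$$
and $\zeta(\theta')>2\theta'$. □

Inequality (18) reflects the singularity of $\mu$ with respect to $dz$. It will replace the orthogonality between scales that is available in the smooth case.

## §4. Application to the matching problem

Take $\nu=\mu_n$ in Section 2, with $1<p\leqslant2d$. Put
$$\alpha=p/d,\qquad u=\ell^d,\qquad\omega=(1+\varepsilon)^{4d}.$$
Choose $\varepsilon$, depending only on $\gamma,p,L$, so that Proposition 4 applies on $\Omega_L$ and $\omega^5\leqslant2^\kappa$. By (10), (14) and (15), with $k=k(z)$,

$$m_k/H_k\lesssim u(z)\lesssim M_km_k.\tag{19}$$

A Whitney cell may have much less mass than $u$. The next lemma finds the missing mass nearby, without using any of it too often.

**Lemma 7.** *We have*
$$\int_{\mathbb S}\frac{u(z)^{1+\alpha}}{K_{k(z)}(z)}\,4^{k(z)}\,dz\lesssim\int u^\alpha\,d\mu\lesssim W^p.$$

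*Proof.* The second inequality is (7). Call a point $y$ *stable* if $\rho>\rho(y)/2$ throughout $B(y,2\rho(y))$. From an unstable point $y$, move to a nearest point at which $\rho=\rho(y)/2$. The arc of this move splits into four pieces, each contained in a small ball. So $u$ decreases by a factor of at most $\omega$.

Start from $z$, put $k=k(z)$, and repeat the move. Since $\rho$ is bounded below, we reach a stable point $y$ after some number $I\geqslant0$ of moves. Then
$$\rho(y)=2^{-I}\rho(z),\qquad u(y)\geqslant\omega^{-I}u(z),\qquad B:=B(y,2\rho(y))\subset B(z,4\rho(z)).$$
On $B$ we have $\rho(y)/2\leqslant\rho\leqslant3\rho(y)$, and hence also $u\geqslant u(y)/\omega$.

In the coordinate centred at $z$, the ball $B$ lies in $2^{-k}U_*$. Put $i=I+8$. By (10), the squares of $2^{-k}\mathcal U_i$ that meet $B(y,\rho(y))$ are bounded in number and lie in $B$. Evaluate $\Lambda_i$ and $v_i$ for the rescaled field at generation $k$. Using (10) at $y$, we get
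$$u(y)\lesssim\big(\operatorname{diam}B(y,\rho(y))\big)^d\lesssim\Lambda_i\min\big(\mu(B),\,m_kv_i\big).$$

The second term of the minimum, together with (19), gives $1\lesssim\omega^IH_k\Lambda_i\min(1,v_i)$. Using this, the first term and (13), we obtain
$$u(z)^{1+\alpha}\lesssim\omega^{3I}\Lambda_i\int_Bu^\alpha d\mu\lesssim\omega^{4I}H_k\Lambda_i^2\min(1,v_i)\int_Bu^\alpha d\mu\leqslant\omega^{-I}K_k\int_Bu^\alpha d\mu.$$

It remains to count overlaps. Fix a point $x$ and a value of $I$. If $x\in B$, then $\rho(z)\geqslant2^I\rho(x)/3$ and $|z-x|\leqslant8\cdot2^I\rho(x)$. By (10), the integral of $4^{k(z)}dz$ over all such $z$ is bounded. Fubini's theorem and $\sum_I\omega^{-I}<\infty$ complete the proof. □

The optimal coupling can now be eliminated from the estimate.

**Proposition 8.** *There are a constant $C$ and an integer $N\leqslant C\log n$ such that, on $\Omega_L$,*

$$\mathrm W_p^p(\mu_n,\mu)\lesssim n^{-\alpha}+\int_{\mathbb S}\max_{k\leqslant N}F_k(z)\,dz.\tag{20}$$

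*Here $F_k$ is the supremum of $4^ku^\alpha\Phi_k$ over the numbers $u$ satisfying*

$$u\geqslant\frac1n,\qquad\frac{m_k}{CH_k}\leqslant u\leqslant CM_km_k,\qquad u\leqslant CK_k\Phi_k,\tag{21}$$

*and $F_k=0$ if there is no such number.*

*Proof.* We may assume $W\geqslant n^{-1/d}$, so that $u(z)\geqslant1/n$. By (10), $\varepsilon n^{-1/d}\leqslant L(44r_{k(z)})^\chi$, whence $k(z)\leqslant C\log n$. By Lemma 7, for $C$ large the set where $u>CK_k\Phi_k$ contributes at most $W^p/2$ to the right side of (12). On its complement, (19) shows that (21) holds. □

The sample enters only through binomial moments. If $\mu(A)\leqslant v$ and $1\leqslant s\leqslant4$, then $\mathbb E(|n\xi(A)|^s\,|\,h)$ is at most $C(nv)^{s/2}$ when $nv\geqslant1$, and at most $Cnv$ otherwise. By (14), and by $m_0=1$ when $j=0$, it follows that

$$\mathbb E(a_j^s\,|\,h)\lesssim M_j^{\max(1,s/2)}\,n^{1-s}\,m_j\,(1+nm_j)^{s/2-1}.\tag{22}$$

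## §5. The critical case: upper bound

Let $p=d$ and fix $z$. By (20) and Markov's inequality, it is enough to show that $\mathbb E_L(\max_{k\leqslant N}F_k)\lesssim N/n$. Bounding $K_k$ by its maximum over $k$ would lose a power of $N$. Instead we use the fact that $m_k$ and $\Phi_k$ are comparable for only a few generations.

Set
$$T_j=2^ja_j,\qquad J_k=2^k\Phi_k=\sum_{j<k}T_j,\qquad b_j=2^jn^{-1}(1+nm_j)^{1/2}.$$
Under (21), $u\Phi_k\lesssim K_k^2\Phi_k^2\langle u/\Phi_k\rangle^{-\eta}$ and $\langle u/m_k\rangle\lesssim H_kM_k$. Since $H_k\leqslant K_k$,
$$F_k\lesssim K_k^3M_k^\eta\,J_k^2\,\langle2^km_k/J_k\rangle^{-\eta}.$$
Define
$$\Theta_j=\sum_{i<N}\min\Big(1,\frac{T_i}{T_j}\Big),\qquad Z_j=\sup_{k>j}K_k^3M_k^\eta\,\langle2^km_k/b_j\rangle^{-\eta},$$
terms with $T_j=0$ being omitted in what follows. If $T_j$ is the largest of $T_0,\dots,T_{k-1}$, then $T_j\leqslant J_k\leqslant\Theta_jT_j$. Therefore

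$$\max_{k\leqslant N}F_k\lesssim\sum_{j<N}T_j^2\,\langle T_j/b_j\rangle^\eta\,\Theta_j^3\,Z_j.\tag{23}$$

By Hölder's inequality for the measure $T_j^2\mathbb 1_{\Omega_L}d\mathbb P$, it suffices to bound each of
$$\mathbb E_L\big(T_j^2\langle T_j/b_j\rangle^{3\eta}\big),\qquad\mathbb E_L\big(T_j^2\Theta_j^9\big),\qquad\mathbb E_L\big(T_j^2Z_j^3\big)$$
by a constant times $1/n$. In the present notation, (22) reads

$$\mathbb E(T_j^s\,|\,h)\lesssim M_j^{\max(1,s/2)}\,\frac{4^jm_j}{n}\,b_j^{s-2}.\tag{24}$$

*First term.* Apply (24) with $s=2\pm3\eta$. The resulting bound is $n^{-1}\mathbb E(4^jm_j)\,\mathbb E(M^{1+3\eta/2})\lesssim1/n$, because $1+\frac32\eta\leqslant\theta$.

*Second term.* By the conditional Cauchy–Schwarz inequality, (24) and (18),
$$\mathbb E_L\big(T_j^2\min(1,T_i/T_j)^9\big)\leqslant\mathbb E_L(T_iT_j)\lesssim n^{-1}2^{-c|i-j|}.$$
Sum over $i$ by Minkowski's inequality in $L^9(T_j^2\mathbb 1_{\Omega_L}d\mathbb P)$.

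*Third term.* The variable $Z_j$ depends only on the field, and $b_j$ is $\mathcal G_j$-measurable. Since $3q\eta=\frac12$, independence and (16) give
$$\mathbb E(Z_j^{3q}\,|\,\mathcal G_j)\leqslant\mathbb E(K^{9q}M^{1/2})\sum_{k>j}\mathbb E\big(\langle2^km_k/b_j\rangle^{-1/2}\,\big|\,\mathcal G_j\big)\lesssim1.$$
Hölder's inequality with exponents $\theta$ and $q$ then gives $\mathbb E(M_jZ_j^3\,|\,\mathcal G_j)\lesssim1$. By (24),
$$\mathbb E_L(T_j^2Z_j^3)\lesssim n^{-1}\,\mathbb E\big(4^jm_jM_jZ_j^3\big)\lesssim1/n.$$

Each of the $N$ terms in (23) thus has mean $O(1/n)$ on $\Omega_L$, and
$$\mathbb E_L\big(\mathrm W_d^d(\mu_n,\mu)\big)\lesssim\frac{\log n}{n}.$$

## §6. Lower bounds

Since $\mathsf C_p(n)>0$ almost surely, only large $n$ need be considered. We keep the notation $\alpha=p/d$, now for any $p\geqslant1$. For a continuous function $f$, put $\delta_f(x)=\max_y[f(y)-f(x)-D(x,y)^p]$. Integrating against a coupling gives

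$$\mathrm W_p^p(\mu_n,\mu)\geqslant\int f\,d\xi-\int\delta_f\,d\mu.\tag{25}$$

**Lemma 9.** *Let $N\geqslant0$ be an integer. Suppose that $f(y)-f(x)\leqslant D(x,y)^p$ whenever $|x-y|>r_N$, and that for each $z$, $f$ is $J(z)$-Lipschitz on $7B_N(z)$ for the round metric. Then, on $\Omega_L$,*
$$\int\delta_f\,d\mu\lesssim\int_{\mathbb S}\sum_{k\geqslant N}J\,M_k\,2^km_k\,\mathbb 1_{\{(m_k/H_k)^\alpha\leqslant C2^{-k}J\}}\,dz.$$

*Proof.* Suppose $\delta_f(x)>0$ and let $y$ be a maximizer. There is $k\geqslant N$ with $3r_k<|x-y|\leqslant6r_k$. For each $z\in B_k(x)$ we have $x\in B_k(z)$ and $y\in7B_k(z)\setminus2B_k(z)$. Hence $\delta_f(x)\leqslant6r_kJ(z)$ and, by (15),
$$\big(m_k(z)/H_k(z)\big)^\alpha\lesssim D(x,y)^p\leqslant6r_kJ(z).$$
Average over $z\in B_k(x)$, sum over the possible values of $k$, integrate in $d\mu(x)$ and use (14). □

Our test functions are built from the bumps
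$$\varphi_{j,z}(x)=\min\big(1,(2-|x-z|/r_j)_+\big).$$
On $\Omega_L$, their variance under $\mu$ is at least $\mu(B_j)\mu(\mathbb S\setminus2B_j)\geqslant\mu(B_j)/L$. Comparing second and fourth moments therefore gives

$$\mathbb E\Big(\Big|\int\varphi_{j,z}\,d\xi\Big|\ \Big|\ h\Big)\gtrsim\Big(\frac{\mu(B_j(z))}{n}\Big)^{1/2}\qquad\text{if }\ \mu(B_j(z))\geqslant\frac Ln.\tag{26}$$

### The case $p=d$

Take now $N=\lfloor\frac{\chi}{3d}\log_2n\rfloor$, and let $0<\lambda\leqslant1$. Let $\epsilon_j(z)$ be the sign of $\int\varphi_{j,z}\,d\xi$, and set
$$A_j(z)=\min\Big(1,\inf_{z'\in10B_j(z)}m_{j+1}(z')\Big),\qquad f=\lambda\sum_{j<N}4^j\int_{\mathbb S}\epsilon_j(z)\Big(\frac{A_j(z)}n\Big)^{1/2}\varphi_{j,z}\,dz.$$
We have $|f|\lesssim Nn^{-1/2}$, whereas $D(x,y)^d\gtrsim n^{-1/3}$ for $|x-y|>r_N$. The first hypothesis of Lemma 9 thus holds for large $n$. By the definition of $A_j$, the second holds with
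$$J(z)=C\lambda\sum_{j=1}^N2^j\Big(\frac{m_j(z)}n\Big)^{1/2}.$$
This variable is $\mathcal G_N$-measurable, and $\mathbb E(J^2)\lesssim\lambda^2N/n$ by (18). Lemma 9 gives

$$\int\delta_f\,d\mu\lesssim\int_{\mathbb S}J^2\sum_{k\geqslant N}M_kH_k^2\,\langle2^km_k/J\rangle^{-1}\,dz.\tag{27}$$

The right side depends only on the field. By independence and (16), its mean is $\lesssim\lambda^2N/n$, uniformly in $\lambda$.

We turn to the first term of (25). Give the pairs $(j,z)$ with $j<N$ the weight $4^j\mu(B_j(z))\,dz$. By Fubini's theorem, the total weight is at least $cN$ for a numerical constant $c>0$. The pairs with $\mu(B_j)<L/n$ have weight $\lesssim4^N/n=o(1)$. For $L'\geqslant1$, by (14), the pairs with $M_jH_j>L'$ have mean weight on $\Omega_L$ at most
$$CN\,\mathbb E\big(M\mathbb 1_{\{MH>L'\}}\big).$$

Given $\delta>0$, we can therefore choose $L'$ so that the remaining pairs have weight at least $cN/2$, except on a part of $\Omega_L$ of probability at most $\delta$. For these pairs, (14) and (15) give $A_j\gtrsim\mu(B_j)/L'$. By (26),
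$$\mathbb E\Big(\int f\,d\xi\ \Big|\ h\Big)\gtrsim\frac{\lambda N}{n\sqrt{L'}}.$$
Apply Markov's inequality to (27). With probability at least $\mathbb P(\Omega_L)-2\delta$,
$$\mathsf C_d(n)\geqslant\Big(\frac{c'\lambda}{\sqrt{L'}}-\frac{C\lambda^2}{\delta}\Big)\frac Nn.$$
A small fixed $\lambda$ gives the lower bound in (3) for $p=d$.

### The case $p<d$

We use $\mathrm W_p^p(\mu_n,\mu)\geqslant\int\min_iD(x,X_i)^p\,d\mu(x)$. Let $n>L$. For each $x$, let $k\geqslant1$ be the first integer with $\mu(2B_k(x))\leqslant1/n$, which exists because $\mu$ has no atoms. Every $z\in B_k(x)$ satisfies $\mu(B_k(z))\leqslant1/n<\mu(5B_k(z))$. Hence, at $z$,
$$m_k/H_k\lesssim1/n\lesssim M_km_k.$$

Call $x$ *regular* if $M_kH_k\leqslant L'$ on a subset of $B_k(x)$ of positive area. Averaging over $z$ as in Lemma 9, the $\mu$-measure of the other points is at most a constant times
$$\int_{\mathbb S}\sum_k4^kM_km_k\,\frac{(M_kH_k)^{2\eta}}{(L')^{\eta}}\,\langle nm_k\rangle^{-\eta}\,dz.$$
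Since $1+2\eta<\theta$, (17) shows that the mean of this expression is $\lesssim(L')^{-\eta}$. For $L'$ large, the regular points thus carry half of the mass, except on a part of $\Omega_L$ of small probability.

For a regular $x$, choose $z\in B_k(x)$ with $M_kH_k\leqslant L'$. The ball $2B_k(z)$ has mass $\lesssim L'/n$, so it contains no sample point with conditional probability bounded below. When this happens, (15) gives $\min_iD(x,X_i)^d\gtrsim1/(L'n)$. This proves the lower bound $n^{-p/d}$.

### The case $p>d$

The function $t\mapsto t+\zeta(1-\alpha t)$ is concave. It equals $2$ at $t=0$ and $1/\alpha<1$ at $t=1/\alpha$. Hence $t_p$ is well defined, and the function exceeds $1$ on $(0,t_p)$.

At $t=1/(2\alpha-1)$ we have $\zeta(1-\alpha t)>2(1-\alpha t)=1-t$. Therefore $t_p>1/(2\alpha-1)$, which means that $\beta_p<\alpha$. It also follows that $1-\alpha t_p=O(\alpha-1)$. Expanding (5) gives
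$$\frac1{t_p}=1+\frac{\gamma Q}{\gamma Q-1}(\alpha-1)+O\big((\alpha-1)^2\big),$$
which is (6).

Fix $0<t<t_p$ and $z_0\in\mathbb S$. Take $f=\pm\lambda\varphi_{0,z_0}$, with the sign that makes $\int f\,d\xi\geqslant0$. By (26), the conditional mean of this integral is $\gtrsim\lambda n^{-1/2}$.

For small $\lambda$, Lemma 9 applies with $N=0$ and $J=\lambda/r_0$. Bound its indicator by $\big(C2^{-k}J(H_k/m_k)^\alpha\big)^t$. This yields
$$\mathbb E_L\Big(\int\delta_f\,d\mu\Big)\lesssim\lambda^{1+t}\,\mathbb E(MH^{\alpha t})\sum_{k\geqslant0}2^{k(1-t-\zeta(1-\alpha t))}\lesssim\lambda^{1+t}.$$
Choose $\lambda=cn^{-1/(2t)}$ with $c$ small. By (25) and Markov's inequality, $\mathsf C_p(n)\geqslant c'n^{-(1+1/t)/2}$ with probability as close to $\mathbb P(\Omega_L)$ as we wish. Letting $t\uparrow t_p$ proves the lower bound of Theorem 2.

## §7. Upper bounds for $p\ne d$

Away from the critical exponent, the maximum in (20) may be replaced by a sum. For $s\geqslant1$ and any $\delta>0$, Hölder's inequality gives

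$$4^k\Phi_k^s\lesssim\sum_{j<k}2^{(2-s+\delta)(k-j)}\,4^ja_j^s.\tag{28}$$

### The case $p<d$

Since $\mathsf C_p(n)^{1/p}$ increases with $p$, we may take $p>1$ so close to $d$ that $\tau_0=(1-\alpha)/2$ satisfies $2q\tau_0\leqslant1$. Put $s=1+\alpha=2-2\tau_0$. As $\zeta(q\tau_0)>2q\tau_0$, there is $0<\tau<\tau_0$ with
$$\zeta(q\tau)/q>2-s.$$
Under (21) we have $u^\alpha\lesssim K_k\Phi_k^\alpha$ and $1\lesssim nM_km_k$. Thus
$$F_k\lesssim4^k\Phi_k^s\,K_k\,(nM_km_k)^\tau.$$
For $j<k$, Hölder's inequality and independence give
$$\mathbb E\big(M_jK_kM_k^\tau(m_k/m_j)^\tau\big)\leqslant\|M\|_\theta\,\|KM^\tau\|_q\,2^{-(k-j)\zeta(q\tau)/q},$$
and both norms are finite.

Insert (22) in (28). For $\delta$ small, the sum over $k-j$ converges geometrically. What remains is
$$\sum_k\mathbb E_L(F_k)\lesssim n^{1-s}\sum_j\mathbb E\Big(4^jm_j\,\frac{(nm_j)^\tau}{(1+nm_j)^{\tau_0}}\Big)\lesssim n^{-\alpha},$$
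where the last step is (17). With (20) and Markov's inequality, this completes the proof of Theorem 1. □

### The case of $p$ slightly above $d$

Write $\alpha=1+x$ with $x>0$ small, and put
$$\tau=\frac{x}{\gamma Q-1}-C_1x^2,\qquad s=2+x+\tau.$$
Take $C_1=C_1(\gamma)$ large and then $x$ small. This ensures that $0<\tau<x$, $s+\tau\leqslant4$, $s\theta/2<4/\gamma^2$ and

$$s-2>\gamma Q\tau+\tfrac12q\gamma^2\tau^2=-\zeta(-q\tau)/q.\tag{29}$$

Under (21) we have $u^\alpha\Phi_k\lesssim K_k^{s-1}\Phi_k^su^{-\tau}$. Hence
$$F_k\lesssim4^k\Phi_k^s\,K_k^3\,\min(n,1/m_k)^\tau.$$
By (22),
$$\mathbb E(a_j^s\,|\,h)\lesssim M_j^{s/2}\big((m_j/n)^{s/2}+m_jn^{1-s}\big).$$
We bound the minimum by $1/m_k$ against the first term and by $n$ against the second. As before,
$$\mathbb E\big(M_j^{s/2}K_k^3(m_k/m_j)^{-\tau}\big)\lesssim2^{-(k-j)\zeta(-q\tau)/q},\qquad\mathbb E\big(M_j^{s/2}K_k^3\big)\lesssim1.$$
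By (29), both sums over $k-j$ arising from (28) converge for $\delta$ small. Therefore
$$\sum_{k\leqslant N}\mathbb E_L(F_k)\lesssim n^{-s/2}\sum_{j\geqslant0}2^{j(2-\zeta(s/2-\tau))}+Nn^{-\alpha},$$
with $N\leqslant C\log n$ as in Proposition 8.

Since $1<s/2-\tau<4/\gamma^2$, the series converges. Since $s/2<\alpha$, the last term is negligible. We conclude from (20) that $\mathbb E_L(\mathrm W_p^p(\mu_n,\mu))\lesssim n^{-s/2}$. Finally,
$$\frac s2=1+\frac{\gamma Q}{2(\gamma Q-1)}\,x+O(x^2)=\beta_p+O\big((p-d)^2\big),$$
and Theorem 2 is proved. □
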